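# CONVEX CLOSURE IN ANONYMOUS TEAMS BY COPYING ONE AGENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A team that shares one decision rule gives up the ability to assign roles. The main theorem of *Team Calibration for Multi-Agent Imitation under Decentralized Information* finds the best shared rule in a binary team and shows that roles add nothing when utility is convex. Its proof reduces a heterogeneous team in three stages, each specific to certain rules. We replace these stages with one observation: in an optimal team, any agent can copy any other without loss. The reason is that the gains from the two directions of copying sum to a nonnegatively weighted square. Together with a short coupling for the phase threshold, this proves the whole theorem without derivatives or imported inequalities. The same argument covers arbitrary state and signal spaces and nonmonotone convex utilities.

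## 1 INTRODUCTION

Agents who guess a hidden bit from private signals can follow those signals, agree on a fixed answer, or divide these roles among themselves. Anonymous (n.d., Theorem 1) shows that a single accuracy threshold decides between the first two options. The theorem also shows that dividing roles never helps when utility is convex in the number of correct guesses. This last assertion, called convex closure, accounts for most of the proof.

The original argument follows the types of rule. It removes agents who reverse their signals, then aligns the agents who give constant answers, and finally proves that team value is convex in the number who follow their signals.

None of these distinctions is needed. Fix all but two agents, and compare their team with the two teams obtained when one of them copies the other. Convexity makes the average of the two new values at least the old value. If the old team was optimal, both new teams must be optimal too. Everyone can therefore copy the first agent in turn.

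This note makes two contributions.

1. It gives a self-contained proof of the full theorem in which one two-agent identity replaces all three reductions. The complete proof is Appendix A.1.
2. It shows that the same argument needs neither binary signals, a uniform prior, nor monotone utility.

## 2 RELATED WORK

**Team calibration.** The model, the theorem, and the evaluation of the four shared rules are due to Anonymous (n.d.), whose Appendix C.3 is the only earlier proof of this theorem known to us. Its final second-difference formula is a special case of Equation (4) below, for one signal-following agent and one constant agent. We use the identity for arbitrary rules at an optimum, which makes the preceding reductions unnecessary.

**Homogeneous teams.** The principle that complementarity favors homogeneity is not new. Prat (2002) establishes it for teams with supermodular payoffs. We describe that article from memory and from the account of Dong et al. (2023). The related bound of a symmetric supermodular function by its average diagonal value follows from Lorentz (1953), and we also recall it from Meyer & Mookherjee (1987). Amir et al. (2025) give curvature criteria for the value of heterogeneity in task allocation. Our aim is a direct proof for utilities that count successes.

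**Sums of independent trials.** Hoeffding (1956) shows that, among sums of $n$ independent Bernoulli variables with a given mean, the binomial maximizes every convex expectation; see Tang & Tang (2019, Theorem 2.1). Expanding an expectation in two success probabilities is standard in that literature, and we borrow it, along with the usual uniform coupling of binomials. We copy success probabilities instead of averaging them.

**Symmetrization.** Replacing one element of an extremal object by a clone of another is the method of Zykov (1949) in graph theory; see Liu et al. (2020) for a modern treatment. Our proof applies his idea to decision rules.

## 3 PROBLEM SETUP

There are $n\ge2$ agents and a uniform hidden bit $Z$. Given $Z$, the signals $X_1,\dots,X_n\in\{0,1\}$ are independent, and each equals $Z$ with probability $p\in[1/2,1]$.

**Definition 1 (Rules and profiles).** *A rule is a map $\{0,1\}\to\{0,1\}$, hence the identity, the flip, or one of two constants. A profile $d=(d_1,\dots,d_n)$ assigns a rule to each agent. It is shared if all its rules coincide.*

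For a utility $g:\{0,\dots,n\}\to\mathbb R$, the value of a profile is

$$J(d)=\mathbb E\,g\Big(\sum_{i=1}^n\mathbf 1\{d_i(X_i)=Z\}\Big).\tag{1}$$

Write $\Delta g(k)=g(k+1)-g(k)$ and $\Delta^2g(k)=g(k+2)-2g(k+1)+g(k)$. The utility is *discrete convex* if $\Delta^2g(k)\ge0$ for $0\le k\le n-2$. As in the original proof, *monotone* means nondecreasing, so a nonconstant monotone utility has $g(0)<g(n)$. For $t\in[0,1]$, put

$$B_g(t)=\sum_{k=0}^n g(k)\binom nk t^k(1-t)^{n-k},\qquad C_g=\frac{g(0)+g(n)}2.\tag{2}$$

## 4 METHOD

### 4.1 PHASE AND CLOSURE BY COPYING

**Theorem 1 (Phase and convex closure; Anonymous, n.d.).** *Let $g$ be monotone and nonconstant.*

*(a) The largest value of a shared profile is*

$$\max\{B_g(p),C_g\}.\tag{3}$$

*(b) Exactly one $p_c\in(0,1)$ satisfies $B_g(p_c)=C_g$. Moreover, $B_g<C_g$ on $[0,p_c)$ and $B_g>C_g$ on $(p_c,1]$. Thus, for $p\ge1/2$, a constant is an optimal shared rule when $p\le p_c$, and the identity is one when $p\ge p_c$. If $p_c<1/2$, the latter case always applies.*

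*(c) If $g$ is also discrete convex, then (3) is the largest value of any profile.*

*Sketch.* A coupling shows that $B_g$ is strictly increasing, which gives (a) and (b). For (c), let $J_{ab}$ be the value when two chosen agents use rules $a$ and $b$ and the other rules are fixed. Let $S$ count the other agents who are correct, and let $r_a,r_b$ be the two rules' success probabilities given $Z$. Then

$$J_{aa}+J_{bb}-2J_{ab}=\mathbb E\big[(r_a-r_b)^2\,\Delta^2g(S)\big]\ge0.\tag{4}$$

Copying therefore preserves optimality, and $n-1$ copies produce a shared optimum. Appendix A.1 gives every step.

Convexity cannot be dropped for any $n\ge2$. Take $g(k)=\mathbf 1\{k\ge1\}$ and $p<1$. The best shared value is $1-(1-p)^n<1$, while any team containing both constant rules has value one.

### 4.2 GENERAL SIGNALS

Copying never inspects the form of a rule. Let $Z$ now be any random state, and let the signals be independent and identically distributed given $Z$. Agents choose measurable rules from a common set. Agent $i$ is correct when $c(d_i(X_i),Z)=1$, for a fixed measurable $\{0,1\}$-valued function $c$, and $J$ is again the expected utility of the number correct. Private randomization is included by appending an independent coin to each signal.

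**Corollary 1 (Closure for general signals).** *In this model, every discrete convex $g$, monotone or not, and every profile $d$ satisfy*

$$J(d)\le\max_{1\le i\le n}J(d_i,\dots,d_i).\tag{5}$$

*If $\Delta^2g>0$ everywhere, then all agents in an optimal profile have the same success probability given $Z$, almost surely.*

## 5 COMPARISON OF PROOFS

We compare copying with the original proof and with two routes that can be assembled from classical results. Condition on $Z$, let $r_i$ be agent $i$'s success probability, and let $F(r_1,\dots,r_n)$ be the conditional value. Both classical routes prove $F(r)\le\frac1n\sum_iB_g(r_i)$. One passes through $B_g(\frac1n\sum_i r_i)$ by Hoeffding's theorem. The other applies Lorentz's inequality to the cyclic shifts of $r$.

Table 1: What each route must establish to prove convex closure.

| Route | Steps |
|---|---|
| Original proof | Remove flips by coupling; align constants by convexity; compute the value of the remaining one-parameter family; take its second difference; compare endpoints |
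| Through Hoeffding | Prove the binomial comparison theorem; prove that $B_g$ is convex; apply Jensen's inequality |
| Through supermodularity | Prove that $F$ is supermodular; prove the $n$-variable rearrangement inequality; apply it to cyclic shifts |
| Copying | Expand in two bits to obtain (4); apply it at an optimum |

The elementary versions of both classical routes already contain the two-bit expansion, and each goes on to prove an inequality for all vectors $r$. Copying avoids that further work for two reasons. It stays inside the finite set of deterministic profiles, so no relaxation has to be undone. It also starts at an optimum, where both directions of copying are lossless, so the rules need not be sorted or classified.

## 6 CONCLUSION

Convex closure follows from a fact about two agents. Their two copying gains have a nonnegative sum, and at an optimum neither is positive, so both are zero.

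## AI USE STATEMENT

This note was written by an AI model. The proofs use no computation and have not been formally verified.

## A THEOREM PROOFS

### A.1 Proof of Theorem 1

*Proof.* **Parts (a) and (b).** Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$, and set $N_t=\#\{i:U_i\le t\}$, so that $B_g(t)=\mathbb E\,g(N_t)$. For $0\le s<t\le1$ we always have $g(N_s)\le g(N_t)$. With probability $(t-s)^n>0$, every $U_i$ lies in $(s,t]$, and then $g(N_s)=g(0)<g(n)=g(N_t)$. The polynomial $B_g$ therefore increases strictly from $g(0)$ to $g(n)$, and it crosses their midpoint $C_g$ exactly once.

The shared identity has value $B_g(p)$, and the shared flip has value $B_g(1-p)\le B_g(p)$. Under a shared constant, the agents are all right or all wrong with equal probability, so the value is $C_g$. This proves (a) and (b).

**Part (c).** There are finitely many profiles, so choose an optimal one, $d$. Fix $j\ne1$, and let $S\in\{0,\dots,n-2\}$ count the correct agents other than $1$ and $j$. For rules $a,b$, let $J_{ab}$ be the value when agent $1$ uses $a$, agent $j$ uses $b$, and the rest follow $d$. Put $r_a=\Pr(a(X_1)=Z\mid Z)$.

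For $u,v\in\{0,1\}$, checking $u+v=0,1,2$ gives

$$g(S+u+v)=g(S)+(u+v)\,\Delta g(S)+uv\,\Delta^2g(S).$$

The signals are independent and identically distributed given $Z$. Hence, given $(Z,S)$, the correctness indicators of agents $1$ and $j$ are independent with means $r_a$ and $r_b$. Substituting them for $u$ and $v$ yields

$$J_{ab}=\mathbb E\big[g(S)+(r_a+r_b)\,\Delta g(S)+r_ar_b\,\Delta^2g(S)\big],$$

and so

$$J_{aa}+J_{bb}-2J_{ab}=\mathbb E\big[(r_a-r_b)^2\,\Delta^2g(S)\big]\ge0.$$

Take $a=d_1$ and $b=d_j$. Optimality gives $J_{bb}\le J_{ab}$, whence $J_{aa}\ge J_{ab}$. The profile thus remains optimal when agent $j$ adopts agent $1$'s rule. Doing this successively for $j=2,\dots,n$ produces an optimal profile that is shared. By (a), its value is (3). □

### A.2 Proof of Corollary 1

*Proof.* The construction of a shared optimum in Appendix A.1 uses only discrete convexity, conditionally independent and identically distributed signals, and a finite common rule set. Apply it to the rule set $\{d_1,\dots,d_n\}$, with $r_a=\mathbb E[c(a(X_1),Z)\mid Z]$. The resulting shared profile has value at least $J(d)$, which is (5).

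For the second claim, apply (4) to any two agents of an optimal profile, with $a$ and $b$ their rules. The left side is at most zero. If $\Delta^2g>0$ everywhere, this forces $r_a=r_b$ almost surely. □

## B LIMITATIONS

The contribution is a simpler proof of an existing theorem, built from classical ideas. It relies on signals that are independent and identically distributed given the state, and on a utility that depends only on the number of successes. The source paper's selection bound, sequential results, and experiments are separate from its main theorem and are not treated here.
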